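# The best constant in the rate $m^{-1/2}$ for the Pure Greedy Algorithm in $n$ dimensions

Claude

*Autonomous unpublished manuscript*

In an $n$-dimensional real Hilbert space, the Pure Greedy Algorithm approximates every element of the convex hull of every dictionary with error at most $3^nm^{-1/2}$ after $m$ steps. The smallest constant which can replace $3^n$ is shown to be $3^nn^{-1}(\log n)^{\beta+o(1)}$, where $\beta=0.317\ldots$. The same formula holds for the largest possible sum of the greedy coefficients.

## 1. Introduction

DeVore and Temlyakov [2] studied three greedy algorithms on the convex hull of an arbitrary dictionary. For the orthogonal and relaxed algorithms they obtained the error $O(m^{-1/2})$, but for the Pure Greedy Algorithm only $O(m^{-1/6})$. It is now known that some loss in the exponent is unavoidable. In this paper we ask how far their estimate can be improved when the constant may depend on the dimension of the space, but not on the dictionary.

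Let $H$ be a real Hilbert space. A *dictionary* is a set $\mathcal D=-\mathcal D$ of unit vectors. Its closed convex hull is denoted by $\mathcal A_1(\mathcal D,1)$, and $\mathcal A_1(\mathcal D,M):=M\mathcal A_1(\mathcal D,1)$.

**Pure Greedy Algorithm**

Put $f_0:=f$. Given $f_j$, choose $g_j\in\mathcal D$ maximizing $\langle f_j,g\rangle$, and set
$$c_j:=\langle f_j,g_j\rangle,\qquad f_{j+1}:=f_j-c_jg_j .$$

As in [2], we assume that the maximizers exist. Our upper estimates hold however ties are broken, and our examples have no ties.

### 1.1. Estimates which do not involve the dimension

Let $f\in\mathcal A_1(\mathcal D,1)$. The proof of [2, theorem 3.6] introduces the numbers
$$b_m:=1+c_0+\dots+c_{m-1}$$
and establishes that
$$f_m\in\mathcal A_1(\mathcal D,b_m),\qquad \|f_m\|\le b_m\,m^{-1/2},\qquad m\ge1. \tag{1.1}$$
Any loss against the order $m^{-1/2}$ is therefore due to the growth of $b_m$.

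The exponent $1/6$ was improved by Konyagin and Temlyakov [5] and by Sil'nichenko [11]. Let $\gamma=1.15\ldots$ be the root of
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma ,$$
and put
$$\alpha_*:=\frac{\gamma}{2(2+\gamma)}=0.182\ldots,\qquad \beta:=\frac12-\alpha_*=0.317\ldots .$$
Sil'nichenko's theorem gives, for every dictionary and every $f\in\mathcal A_1(\mathcal D,1)$,
$$\|f_m\|\le C(\alpha)m^{-\alpha},\qquad 0<\alpha<\alpha_* . \tag{1.2}$$
After lower estimates by Livshitz and Temlyakov [7] and Livshitz [6], Klusowski and Siegel [4] proved that (1.2) fails in $\ell_2$ for every $\alpha>\alpha_*$.

### 1.2. Dependence on the dimension

For a fixed dictionary spanning $\mathbb R^n$, the error decreases geometrically (Mallat and Zhang [9]), but the ratio can be arbitrarily close to one. The sublinear estimates of Locatello et al. [8] involve the $\mathcal A_1$-norms of the iterates, which is the quantity that we need to control. For the Orthogonal Greedy Algorithm these norms can be arbitrarily large already in $\mathbb R^5$ (Siegel and Xu [10]).

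We define
$$E(n):=\sup\ m^{1/2}\|f_m\|,\qquad B(n):=\sup\ b_m ,$$
where the suprema are over all dictionaries in $\mathbb R^n$, all $f\in\mathcal A_1(\mathcal D,1)$, all realizations of the algorithm, and all $m\ge1$.

**Theorem 1.1**

For every $n$ we have $E(n)\le B(n)\le3^n$. As $n\to\infty$,
$$E(n)=\frac{3^n}{n}(\log n)^{\beta+o(1)},\qquad B(n)=\frac{3^n}{n}(\log n)^{\beta+o(1)} . \tag{1.3}$$

The example of [4] uses one new coordinate at each step, so truncating it gives only $E(n)\ge n^{\beta-o(1)}$. We know of no better published lower estimate.

The three factors in (1.3) have different origins. Each dimension can at best triple $b_m$. For this to happen, the elements selected at nearby scales must be almost orthogonal, and they occupy about $\log_3n$ dimensions. This costs the factor $n$. Those dimensions are not entirely wasted, since they can first be used for a short run of the example of [4]. This returns the power of $\log n$.

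We prove the bound $3^n$ in section 2 and the upper estimate in (1.3) in section 3. The example is constructed in sections 4 and 5. Besides (1.1) and (1.2), the only result on greedy algorithms that we use is the construction of [4], which is stated in section 5.

## 2. An upper bound for the sum of the coefficients

In this section and the next, $\dim H=n$, $K:=\mathcal A_1(\mathcal D,1)$ and $f\in K$. We assume that $\mathcal D$ spans $H$, since passing to the span only lowers the dimension. We fix $m\ge1$ with $f_{m-1}\neq0$; this is no restriction, because $b_j$ is constant once the residual vanishes. Let
$$\|x\|_*:=\max_{w\in K}\langle x,w\rangle,\qquad Y(z):=\max\{\|x\|^2:\ x\in K,\ \|x\|_*\le z\}.$$
Thus $c_j=\|f_j\|_*$ and $Y(z)\le z$.

We first express $\log b_m$ as the measure of a plane set. Let $a(b)$, $1\le b\le b_m$, be the piecewise linear function with $a(b_j)=\|f_j\|^2$. Its slope on $(b_j,b_{j+1})$ is $-c_j$. The function $y(b):=a(b)/b^2$ is strictly decreasing. We write $b(y)$ for its inverse and $y_j:=y(b_j)$. For $y_{j+1}<y\le y_j$ put
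$$x(y):=\sqrt y\,\frac{f_j}{\|f_j\|},\qquad z(y):=\frac{c_j}{b(y)},$$
and put $z(y):=\infty$ outside $(y_m,y_0]$. Since $\sqrt y\le\|f_j\|/b(y)$ and $f_j\in b_jK$,
$$x(y)\in K,\qquad \|x(y)\|^2=y,\qquad \|x(y)\|_*\le z(y). \tag{2.1}$$

On the quadrant $y,z>0$ we define
$$d\mu:=\frac{dy\,dz}{(2y+z)^2},\qquad \Omega:=\{(y,z):\ z\ge z(y)\}.$$
By (2.1), $y\le Y(z)\le z$ on $\Omega$. Differentiation gives $-b\,y'(b)=2y+z(y)$, and hence
$$\log\frac{b_q}{b_p}=\int_{y_q}^{y_p}\frac{dy}{2y+z(y)}=\mu\big(\Omega\cap\{y_q<y\le y_p\}\big),\qquad p\le q\le m. \tag{2.2}$$
We shall compute measures by means of
$$\int_0^{\nu z}\frac{dy}{(2y+z)^2}=\frac{\Theta(\nu)}z,\qquad \Theta(\nu):=\frac{\nu}{1+2\nu}.$$
In particular,
$$\mu\{y\le t\le z\}=\tfrac12\log3\qquad\text{for every }t>0. \tag{2.3}$$

We next estimate $Y$. Let $V$ be a subspace of codimension $r$, and let $P_0\ge0$ be such that
$$x\in\sqrt{P_0}\,\|x\|\,K\qquad\text{for all }x\in V. \tag{2.4}$$
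For $l=1,\dots,r$, let $s_le_l$, with $s_l>0$ and $\|e_l\|=1$, be a longest vector of $K$ orthogonal to $V,e_1,\dots,e_{l-1}$. Put
$$P_l:=P_0+s_1^{-2}+\dots+s_l^{-2},\qquad \sigma_l:=P_l^{-1/2},\qquad s_{r+1}:=\sigma_{r+1}:=0 .$$
We allow $V=\{0\}$, $P_0=0$, $\sigma_0=\infty$.

**Lemma 2.1**

Let $0\le l\le r$. If $x\in K$, $\|x\|_*\le z$, and $u$ is the orthogonal projection of $x$ onto $V+\operatorname{span}\{e_1,\dots,e_l\}$, then
$$\|u\|^2\le z^2P_l,\qquad \|x-u\|\le(1+zP_l)s_{l+1}. \tag{2.5}$$
Moreover,
$$\Theta\big(Y(z)/z\big)\le\Theta(z/\sigma_l^2)+\Theta(\sigma_{l+1}^2/z),\qquad \sigma_{l+1}^2<z<\sigma_l^2 . \tag{2.6}$$

*Proof*

Since $\pm s_ie_i\in K$, the component of $x$ along $e_i$ has norm at most $z/s_i$ and belongs to $zs_i^{-2}K$. In the same way, by (2.4), the component in $V$ has norm at most $z\sqrt{P_0}$ and belongs to $zP_0K$. Hence $\|u\|^2\le z^2P_l$ and $x-u\in(1+zP_l)K$. The definition of $s_{l+1}$ now gives (2.5).

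Put $A:=z/\sigma_l^2$ and $B:=\sigma_{l+1}^2/z$. Then $s_{l+1}^2/z=B/(1-AB)$, so
$$\frac{Y(z)}z\le A+\frac{(1+A)^2B}{1-AB}=\frac{A+B+2AB}{1-AB}.$$
Since $\Theta$ is increasing,
$$\Theta\Big(\frac{Y(z)}z\Big)\le\frac{A+B+2AB}{1+2A+2B+3AB}\le\frac{A+B+4AB}{1+2A+2B+4AB}=\Theta(A)+\Theta(B).\qquad\square$$

Let $T_l$ be the set of points $(y,z)$ with
$$\sigma_{l+1}^2<z<\sigma_l^2,\qquad \Theta(y/z)\le\Theta(z/\sigma_l^2)+\Theta(\sigma_{l+1}^2/z).$$
By (2.6), $T_l$ contains the part of $\Omega$ lying in this strip. Integration gives
$$\mu(T_l)\le\log3-\log\big(1+2\sigma_{l+1}^2/\sigma_l^2\big). \tag{2.7}$$
If $\sigma_l=\infty$ or $\sigma_{l+1}=0$, one of the two terms is absent, and $\mu(T_l)\le\frac12\log3$.

**Theorem 2.2**

We have $E(n)\le B(n)\le3^n$.

*Proof*

The first inequality follows from (1.1). For the second, take $V=\{0\}$ and $P_0=0$. Then
$$\log b_m=\mu(\Omega)\le\sum_{l=0}^n\mu(T_l)\le n\log3.\qquad\square$$

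## 3. The upper estimate in theorem 1.1

Let $k$ be the largest number of elements of $\mathcal D$ whose Gram matrix has all eigenvalues at least $1/2$. Let $V$ be the span of $k$ such elements. The coefficients of $x\in V$ with respect to them have $\ell_1$-norm at most $\sqrt{2k}\,\|x\|$. We can therefore use section 2 with
$$P_0=2k,\qquad r=n-k.$$
We assume that $m>2k$ and define $\Delta$ by
$$b_m=3^{n-k+1}\,b_{2k}\,e^{-\Delta}. \tag{3.1}$$
We shall show that if $\Delta$ were too small, then $k$ would not be maximal. In this section, unspecified constants are absolute unless otherwise indicated.

For $1\le j\le r-1$ put
$$\Gamma_j:=\{\sigma_{j+1}^2<y\le\sigma_j^2,\ z\ge\sigma_j\sqrt y\},\qquad 
\delta_j:=\frac{\sigma_j^2}{\sigma_{j-1}^2}+\frac{\sigma_{j+1}^2}{\sigma_j^2}+\mu(\Gamma_j\setminus\Omega).$$

**Lemma 3.1**

We have $\Delta\ge0$ and $\sum_j\delta_j\le2\Delta$.

*Proof*

Let $T:=\{y\le\sigma_0^2\le z\}\cup T_0\cup\dots\cup T_r$. By (2.3), (2.7), and the inequality $\log(1+2t)\ge t$ on $[0,1]$,
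$$\mu(T)\le(r+1)\log3-\sum_{l=0}^{r-1}\sigma_{l+1}^2/\sigma_l^2 .$$
Up to a null set, $T$ contains $\Omega':=\Omega\cap\{y\le\sigma_0^2\}$. It also contains the disjoint sets $\Gamma_j$, again up to null sets. Indeed, on $\Gamma_j$ we have $y\le\sigma_0^2$ and, for each $l$,
$$y/z\le\min\{z/\sigma_j^2,\ \sigma_j^2/z\}\le\max\{z/\sigma_l^2,\ \sigma_{l+1}^2/z\}.$$
By (1.1), $y_{2k}\le\sigma_0^2$, so (2.2) gives $\mu(\Omega')\ge\log(b_m/b_{2k})$. Consequently
$$\sum_{l=0}^{r-1}\sigma_{l+1}^2/\sigma_l^2+\sum_{j=1}^{r-1}\mu(\Gamma_j\setminus\Omega)\le\Delta,$$
and the lemma follows. $\square$

Since $f_v\in b_vK$, we always have $|\langle f_u,f_v\rangle|\le c_ub_v$. When $\delta_j$ is small, this is almost an equality on a whole block of steps.

**Lemma 3.2**

There is an absolute constant $0<\delta_*<1/8$ with the following property. If $\delta_j\le\delta_*$, there are indices $v\le p<q<m$ such that
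$$y_v\le2\sigma_j^2,\qquad \sigma_j^2/3\le y_q<y_p\le\sigma_j^2/2,\qquad b_q-b_p\ge b_p/25,$$
and
$$\sum_{u=p}^q\Big(c_u-\frac{|\langle f_u,f_v\rangle|}{b_v}\Big)\le C\delta_jb_p . \tag{3.2}$$

*Proof*

Write $\sigma:=\sigma_j$ and $\delta:=\delta_j$, and note that $\sigma^2\le\delta\sigma_0^2\le\delta$. On $I:=(\sigma^2/4,\sigma^2]$ define
$$e(y):=\min\Big\{1,\Big(\frac{z(y)}{\sigma\sqrt y}-1\Big)_+\Big\}.$$
Then
$$\delta\ge\int_I\Big(\frac1{2y+\sigma\sqrt y}-\frac1{2y+z(y)}\Big)_+dy\ge\frac1{24\sigma^2}\int_Ie(y)\,dy. \tag{3.3}$$
Call $y\in I$ *good* if $e(y)<1$. At good points $z(y)<2\sigma^2$, and the remaining points of $I$ have total length at most $24\delta\sigma^2$.

Suppose that $(y_{u+1},y_u]$ contains a good point. Then $c_u<2\sigma^2(b_u+c_u)$ and $\|f_u\|^2\ge\sigma^2b_u^2/4$. Hence
$$\frac{y_{u+1}}{y_u}=\frac{1-c_u^2/\|f_u\|^2}{(1+c_u/b_u)^2}=1-O(\delta). \tag{3.4}$$
It follows that the points $y_0,\dots,y_m$ divide $I$ into intervals of length $O(\delta\sigma^2)$: each such interval either is covered by (3.4) or contains no good point.

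Let $p$ and $q$ be the first and last indices $u$ with $\sigma^2/3\le y_u\le\sigma^2/2$. If $\delta_*$ is small, then $q<m$, $y_{q+1}\in I$ and $y_p-y_q\ge0.15\,\sigma^2$. By (2.2),
$$\log\frac{b_q}{b_p}\ge\frac{0.15-24\delta}{3}\ge\frac1{25},\qquad b_{q+1}\le\sqrt2\,b_p .$$
Choose a good point $y_*\ge(1-25\delta)\sigma^2$, and define $v$ by $y_{v+1}<y_*\le y_v$. Then $v\le p$, and $y_v\le2\sigma^2$ by (3.4).

For good $y$, we apply the first inequality of (2.5) with $l=j-1$ and the second with $l=j$. Since $s_{j+1}^2=(P_{j+1}-P_j)^{-1}\le2\delta\sigma^2$, we obtain
$$\operatorname{dist}(x(y),\mathbb Re_j)^2\le4\sigma^4P_{j-1}+9s_{j+1}^2\le22\delta\sigma^2 .$$
Thus the lines through $x(y)$ and $x(y_*)$ make an angle $O(\sqrt\delta)$, and
$$|\langle x(y),x(y_*)\rangle|\ge(1-O(\delta))\,\sigma\sqrt y .$$
Put $\omega_u:=1-|\langle f_u,f_v\rangle|/(c_ub_v)$. For good $y\in(y_{u+1},y_u]$ we get
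$$\omega_u\le1-\frac{|\langle x(y),x(y_*)\rangle|}{z(y)}\le e(y)+O(\delta).$$
The bound $\omega_u\le e(y)+O(\delta)$ is trivial at the other points of $I$. On $(y_{q+1},y_p]$ we have $|b'(y)|\le b(y)/(2y)\le3b_p/\sigma^2$. Therefore, by (3.3),
$$\sum_{u=p}^qc_u\omega_u\le\frac{3b_p}{\sigma^2}\int_I\big(e(y)+O(\delta)\big)\,dy\le C\delta b_p.\qquad\square$$

Call $j$ *regular* if $\delta_j\le\delta_*$, and denote the indices of lemma 3.2 by $v_j,p_j,q_j$. For regular $j$, let $X_j$ be the random element of $\mathcal D$ which equals $g_u$, $p_j\le u<q_j$, with probability $c_u/(b_{q_j}-b_{p_j})$. We take the $X_j$ independent.

**Lemma 3.3**

If $j<i$ are regular, then
$$\mathbb E|\langle X_i,X_j\rangle|\le C\big(3^{i-j}\delta_i+\sigma_j\big).$$

*Proof*

We first claim that
$$b_{p_i}\le3^{i-j+1}b_{p_j}. \tag{3.5}$$
On the corresponding set in (2.2) we have $\sigma_i^2/3\le y\le\sigma_j^2$ and $y\le z$. The part with $z\ge\sigma_j^2$ has measure at most $\frac12\log3$ by (2.3). The part with $\sigma_i^2<z<\sigma_j^2$ has measure at most $(i-j)\log3$ by (2.7). The rest has measure at most $\Theta(1)\log3=\frac13\log3$. This proves (3.5).

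The mean of $X_j$ is
$$w=\frac{f_{p_j}-f_{q_j}}{b_{q_j}-b_{p_j}},$$
so $\|w\|\le50\sigma_j$. Consider the seminorm $[x]:=\mathbb E|\langle x,X_j-w\rangle|$.

Let $v:=v_i$. Then $v>q_j$, because $y_v\le2\sigma_i^2<\sigma_j^2/3$. Fix $p_i\le u\le q_i$, let $\pm$ denote the sign of $\langle f_u,f_v\rangle$, and put $D_u:=c_u-|\langle f_u,f_v\rangle|/b_v$. We have
$$\sum_{t<v}c_t\big(c_u\pm\langle f_u,g_t\rangle\big)=c_u(b_v-1)\pm\langle f_u,f\rangle-|\langle f_u,f_v\rangle|\le b_vD_u .$$
All terms on the left are nonnegative. We keep those with $p_j\le t<q_j$. By (3.5), the nonnegative random variable $c_u\pm\langle f_u,X_j\rangle$ has mean at most $25\cdot3^{i-j+1}D_u$. Its mean absolute deviation is at most twice its mean, so
$$[f_u]\le50\cdot3^{i-j+1}D_u .$$
Since $c_ug_u=f_u-f_{u+1}$, (3.2) gives
$$\mathbb E|\langle X_i,X_j-w\rangle|\le\frac{25}{b_{p_i}}\sum_{p_i\le u<q_i}\big([f_u]+[f_{u+1}]\big)\le C3^{i-j}\delta_i .$$
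Adding $\|w\|$ completes the proof. $\square$

**Theorem 3.4**

For $0<\alpha<\alpha_*$ and $n\ge2$,
$$B(n)\le C(\alpha)\,\frac{3^n}n(\log n)^{1/2-\alpha}.$$

*Proof*

For $1\le l\le r-1-k$ put
$$W_l:=k\delta_l+\sum_{d=0}^k3^d\delta_{l+d}.$$
Suppose that $W_l\le\delta_*$. Then $l,\dots,l+k$ are regular, and $\sigma_{j+1}\le\sigma_j/2$ for these indices. Also $\sigma_l^2\le\delta_l/(2k)$. By lemma 3.3,
$$\mathbb E\sum_{l\le j<i\le l+k}|\langle X_i,X_j\rangle|\le C(W_l+k\sigma_l)\le C\big(W_l+\sqrt{W_l}\big).$$
If the right side were at most $1/2$, some $k+1$ elements of $\mathcal D$ would have a Gram matrix with all eigenvalues at least $1/2$. This contradicts the definition of $k$. Hence every $W_l$ exceeds a positive absolute constant.

On the other hand, $\sum_lW_l\le4\cdot3^k\Delta$ by lemma 3.1. Therefore
$$\Delta\ge c\,(n-2k-1)_+\,3^{-k}. \tag{3.6}$$

By the Cauchy–Schwarz inequality, $\sum_{t\le u<2t}c_u\le\sqrt t\,\|f_t\|$. Summing over dyadic $t$ and using (1.2), we get $b_{2k}\le C(\alpha)k^{1/2-\alpha}$. Now (3.1) and (3.6) give
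$$b_m\le C(\alpha)\,3^n\,k^{1/2-\alpha}\,3^{-k}\exp\big(-c(n-2k-1)_+3^{-k}\big).$$
By theorem 2.2 we may assume that $n$ is large. If $k\ge2\log_3n$, then $k^{1/2}3^{-k}\le C/n$. Otherwise $n-2k-1\ge n/2$, and we use
$$3^{-k}\exp(-cn3^{-k}/2)\le\frac{2}{cn}.$$
This proves the estimate for $m>2k$. For $m\le2k$ we simply have $b_m\le1+\sqrt{2n}$. $\square$

## 4. A slowly decreasing sequence of residuals

As in [4, 6, 7], we prescribe the residuals first and read off the dictionary from them. Given a sequence $f_0,f_1,\dots$ with consecutive terms distinct, we call
$$c_j:=\|f_j-f_{j+1}\|,\qquad g_j:=(f_j-f_{j+1})/c_j$$
its *coefficients* and *directions*. The sequence is a *greedy chain* if
$$\langle f_{j+1},g_j\rangle=0,\qquad |\langle f_i,g_j\rangle|<c_i\quad(i\ne j),$$
whenever these quantities are defined. A unit vector $d$ is *idle* for the chain if $|\langle f_i,d\rangle|<c_i$ for every coefficient $c_i$. If a dictionary consists of the directions, some idle vectors, and their negatives, then the algorithm started at $f_0$ follows the chain without ties.

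Let $n$ be large. Put $\eta:=1/n$ and $Q:=3-9\eta\ge5/2$. From now on, $k$ is the least integer with $Q^{k-1}\ge3n$, and $L:=n-k-18$. Then $k\asymp\log n$ and $Q^k\le27n$, so
$$Q^L\ge c\,3^n/n \tag{4.1}$$
with an absolute $c>0$. We denote the standard basis of $\mathbb R^k$ by $e_0,\dots,e_{k-1}$.

We shall break ties with an elementary one-sided form of a snowflake embedding (compare Assouad [1]).

**Lemma 4.1**

There are unit vectors $U(\tau)\in\mathbb R^8$, $0\le\tau<1$, such that
$$0\le\langle U(\tau),U(\tau')\rangle\le1-|\tau-\tau'|^{1/2}/288 .$$

*Proof*

Take distinct points $w_0,\dots,w_{80}$ of $\{0,1\}^7$. If $\tau$ has base-81 digits $d_1,d_2,\dots$, put
$$u:=\tfrac12\sum_{\nu\ge1}3^{-\nu}w_{d_\nu},\qquad U(\tau):=\big(u,\sqrt{1-\|u\|^2}\big).$$
All coordinates are nonnegative. If the digits of $\tau$ and $\tau'$ first differ in place $\nu$, then $|\tau-\tau'|^{1/2}\le9^{1-\nu}$ and $\|U(\tau)-U(\tau')\|\ge3^{-\nu}/4$. $\square$

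The main part of the residual will follow a curve whose coordinates have widely separated sizes. Such a separation of scales is also used in lower estimates for the path length of gradient descent [3]. In our curve, while one coordinate falls, the next few rise at almost twice its relative speed.

**Lemma 4.2**

There are $T,\delta>0$, smooth maps $F:[0,T]\to\mathbb R^{L+1}$ and $Z:[0,T]\to\mathbb R^k$, and a function $\tau:[0,T]\to[0,1)$ with the following properties.

(i) $Z(t)$ is a unit vector with nonnegative coordinates, at most two of them nonzero, and $Z(0)=e_0$.

(ii) We have $-2\langle F(t),F'(t)\rangle=\lambda(t)^2$ with $\lambda(t)>0$, and $|\langle F(t),F(0)\rangle|\le\lambda(t)$.

(iii) $\sqrt T\,\|F(T)\|\ge Q^L/8$.

(iv) The function $M(s,t):=-\langle F(s),F'(t)\rangle/(\lambda(s)\lambda(t))$ satisfies
$$|M(s,t)|+\frac{1-\eta}2\langle Z(s),Z(t)\rangle+\frac\eta2\langle U(\tau(s)),U(\tau(t))\rangle\le1-\delta|s-t|^{1/2}. \tag{4.2}$$

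*Proof*

Let $\varepsilon>0$ be sufficiently small in terms of $n$. In this proof the constants in $O(\cdot)$ may depend on $n$, but not on $\varepsilon$.

*The curve.* Put $\xi:=\frac12+\eta$ and consider the tent function
$$\max\big\{0,\ \min\{y-2\eta,\ \xi(Q+\eta-y)\}\big\}.$$
Its peak lies to the left of $1$, since $\xi(Q+\eta-1)=1-2\eta-8\eta^2$. Let $\psi$ be its convolution with a smooth even probability density supported in $[-\varepsilon^3,\varepsilon^3]$. Then:

- $\psi$ vanishes outside $(\eta,3)$, and $0\le\psi(y)\le\min\{1,y\}$ for $y\ge0$;
- $-\xi\le\psi'\le1$, $\int|\psi''|\le4$, and $\psi'\le0$ on $[1,\infty)$;
- $\psi(y)=\xi(Q+\eta-y)$ on $[1,Q+\eta-\varepsilon^3]$, and $\psi\le\varepsilon^3$ to the right of this interval.

For $1\le b\le2Q^L$ define
$$\Phi(b):=\big(\varepsilon^l\psi(b/Q^l)\big)_{l=0}^L,\qquad v_l(b):=\varepsilon^{2l}Q^{-l}\psi(b/Q^l),$$
$$\Lambda(b):=-2\langle\Phi(b),\Phi'(b)\rangle=-2\sum_lv_l(b)\psi'(b/Q^l).$$
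The intervals
$$I_i:=[Q^i,(Q+\eta/2)Q^i]\cap[1,2Q^L],\qquad 0\le i\le L,$$
cover the range of $b$, and only neighbouring ones overlap.

Let $b\in I_i$. We call the index $l=i$ *principal*, and also $l=i-1$ if $i\ge1$ and $b/Q^{i-1}\le Q+\eta-\varepsilon^3$. For principal $l$ we have $\psi'(b/Q^l)=-\xi$. Moreover,
$$v_i(b)\ge\varepsilon^{2i}Q^{-i}\eta/4,\qquad v_l(b)=0\quad(l\le i-2),$$
and every nonprincipal $v_l(b)$ is $O(\varepsilon^{2i+1})$. Hence $\Lambda(b)>0$, and the weights $w_l:=v_l(b)/\Lambda(b)$ satisfy
$$\sum_{\text{principal}}w_l=\frac1{1+2\eta}+O(\varepsilon),\qquad \sum_{\text{nonprincipal}}w_l=O(\varepsilon),\qquad \sum_lw_l\le1-\eta. \tag{4.3}$$

We reparametrize by
$$t(b):=\int_1^b\frac{db'}{\Lambda(b')},\qquad T:=t(2Q^L),\qquad F(t(b)):=\Phi(b).$$
Then $\lambda(t(b))=\Lambda(b)$. Since $\psi(Q^{-l})\le Q^{-l}$, we have
$$0\le\langle\Phi(b),\Phi(1)\rangle\le\sum_lv_l(b)\le\Lambda(b),$$
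which proves (ii).

On $[\frac32Q^L,2Q^L]$ only the last coordinate of $\Phi$ is nonzero, so $\Lambda\le2\varepsilon^{2L}Q^{-L}$ there. Thus $T\ge Q^{2L}\varepsilon^{-2L}/4$. Also $\|F(T)\|=\varepsilon^L\psi(2)\ge\varepsilon^L/4$, and (iii) follows.

*The functions $Z$ and $\tau$.* Choose smooth $\zeta_i\ge0$ on $[1,2Q^L]$, vanishing off $I_i$, with $\sum_i\zeta_i^2=1$. For $t=t(b)$ put
$$Z(t):=\sum_i\zeta_i(b)\,e_{i\bmod k},\qquad \tau(t):=\frac t{3T}+\frac1{12n}\sum_{l=0}^L\int_0^{b/Q^l}|\psi''| .$$
Then (i) holds and $0\le\tau\le2/3$.

*Proof of (iv).* Let $s=t(b)$, $t=t(b')$ and $d:=|\tau(s)-\tau(t)|$. We have $d\ge|s-t|/(3T)$ and
$$M(s,t)=-\sum_lw_l\,\psi'(b'/Q^l).$$
It suffices to bound the left side of (4.2) by $1-\eta\sqrt d/1000$.

If $\langle Z(s),Z(t)\rangle=0$, the left side is at most $1-\eta/2$ by (4.3). Otherwise $b\in I_i$ and $b'\in I_{i'}$ for some $i\equiv i'\pmod k$.

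If $i'\ne i$, then for principal $l$ either $b'/Q^l\le3Q^{1-k}\le\eta$ or $b'/Q^l>3$. Hence $M(s,t)=O(\varepsilon)$, and the left side is at most $\frac12+O(\varepsilon)$.

If $i'=i$, then $\psi'(b'/Q^l)\le0$ for principal $l$, so $M(s,t)\ge-O(\varepsilon)$. Furthermore,
$$M(s,t)-\tfrac12=\sum_lw_l\big(\psi'(b/Q^l)-\psi'(b'/Q^l)\big).$$
The principal terms are nonpositive, and each difference is at most $12nd$ in absolute value. Thus $|M(s,t)|\le\frac12+O(\varepsilon)d$. By lemma 4.1, the left side of (4.2) is at most
$$1+O(\varepsilon)d-\eta\sqrt d/576,$$
which suffices for small $\varepsilon$. $\square$

We fix this curve and turn it into a greedy chain in
$$H:=\mathbb R^{L+1}\oplus\mathbb R^k\oplus\mathbb R\oplus\mathbb R^8\oplus\mathbb R^8,\qquad \dim H=n,$$
by adding a small oscillating term.

**Lemma 4.3**

For all sufficiently large $N$ there is a greedy chain $\varphi_0,\dots,\varphi_m$ in $H$, with coefficients $\tilde c_i$ and directions $\tilde g_i$, such that:

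(a) $\varphi_0$ is orthogonal to $e_1,\dots,e_{k-1}$, and $\|\varphi_0\|$ stays bounded as $N\to\infty$;

(b) for $i<m$, the $\mathbb R^k$-component of $\varphi_i$ has norm at most $\frac34\tilde c_i$, and $|\langle\varphi_i,\varphi_0\rangle|\le2\sqrt N\,\tilde c_i$;

(c) the $\mathbb R^k$-component of each $\tilde g_i$ has $\ell_1$-norm at most $2$;

(d) $\sqrt m\,\|\varphi_m\|\ge\sqrt N\,Q^L/9$.

*Proof*

Here the constants in $O(\cdot)$ may depend on the curve, but not on $N$ or the indices. Put $m:=\lfloor NT\rfloor$, $t_j:=j/N$, and
$$F_j:=F(t_j),\qquad Z_j:=Z(t_j),\qquad \lambda_j:=\lambda(t_j)/\sqrt N .$$
Let $o$ be a unit vector of the summand $\mathbb R$. Let $U_j$ be the vector $U(\tau(t_j))$, placed in the first copy of $\mathbb R^8$ for even $j$ and in the second for odd $j$. The vectors
$$p_j:=\sqrt{\tfrac{1-\eta}2}\,\big(o+(-1)^jZ_j\big)+\sqrt\eta\,U_j$$
have norm one, and $\langle p_j,p_{j+1}\rangle=O(N^{-2})$. By Taylor's formula,
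$$\langle F_i,F_j-F_{j+1}\rangle=\lambda_i\lambda_j\big(M(t_i,t_l)+O(N^{-1})\big),\qquad l\in\{j,j+1\}. \tag{4.4}$$

Put $\rho_0:=\lambda_0/\sqrt2$, and let $\rho_{j+1}$ be the positive root of
$$\rho^2-\rho_j\langle p_j,p_{j+1}\rangle\rho=\langle F_{j+1},F_j-F_{j+1}\rangle. \tag{4.5}$$
Since $M(t,t)=\frac12$, the right side equals $\lambda_{j+1}^2(\frac12+O(N^{-1}))$. If $\rho_j\le\lambda_j$, the root differs from the square root of the right side by $O(\lambda_jN^{-2})$. By induction, for large $N$ and all $j$,
$$\rho_j=2^{-1/2}\lambda_j\big(1+O(N^{-1})\big).$$

Define $\varphi_j:=F_j+\rho_jp_j$. Equation (4.5) says that $\langle\varphi_{j+1},\varphi_j-\varphi_{j+1}\rangle=0$. Since $\|F_j-F_{j+1}\|=O(N^{-1})$, we also have
$$\tilde c_j=\lambda_j\big(1+O(N^{-1})\big).$$

Let $i\ne j$, and let $l\in\{j,j+1\}$ have the parity of $i$. If $l=i$, then $\langle\varphi_i,\tilde g_j\rangle=0$. Otherwise $|t_i-t_l|\ge1/N$, and (4.4) gives
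$$\frac{\langle\varphi_i,\tilde g_j\rangle}{\tilde c_i}=M(t_i,t_l)+\frac{(-1)^{i+j}}2\Big((1-\eta)\langle Z_i,Z_l\rangle+\eta\langle U_i,U_l\rangle\Big)+O(N^{-1}).$$
By (4.2), the absolute value is at most $1-\delta N^{-1/2}+O(N^{-1})<1$. Thus $(\varphi_j)$ is a greedy chain.

Property (a) follows from $Z_0=e_0$. Property (b) follows from $\rho_i/\tilde c_i\to2^{-1/2}$ and
$$|\langle\varphi_i,\varphi_0\rangle|\le\sqrt N\lambda_i+\rho_i\rho_0 .$$
Each $Z_i$ has $\ell_1$-norm at most $\sqrt2$, so the norm in (c) is at most $(\rho_i+\rho_{i+1})/\tilde c_i$, which tends to $\sqrt2$. Finally, $\|\varphi_m\|\ge\|F(T)\|$, so (d) follows from (iii). $\square$

## 5. A lower estimate for the Pure Greedy Algorithm

To obtain the logarithmic factor, we precede the chain of lemma 4.3 by a short chain inside $\mathbb R^k$. We use the following result of Klusowski and Siegel [4, section 2.1, propositions 1 and 2], stated in our terminology.

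**Theorem A**

For every $\alpha>\alpha_*$ sufficiently close to $\alpha_*$, there are an integer $N_0\ge1$ and an infinite greedy chain $h_0,h_1,\dots$ in $\ell_2$ with $\|h_j\|=(N_0+j)^{-\alpha}$. Moreover, $h_0$ lies in the span of two idle vectors $d',d''$.

We fix such an $\alpha<1/2$. Constants in this section may depend on $\alpha$.

**Lemma 5.1**

For large $n$, the space $\operatorname{span}\{e_1,\dots,e_{k-1}\}$ contains a greedy chain $h_0,\dots,h_J$, with $h_J=0$ and coefficients $c_j$, and two idle vectors $d',d''$, such that:

(a) $h_0$ is a linear combination of $d',d''$ with coefficients independent of $n$;

(b) $|\langle h_j,e_i\rangle|\le c_j/3$ for all $j<J$ and all $i$;

(c) $S:=c_0+\dots+c_{J-2}\ge c\,(k/\log^2k)^{1/2-\alpha}$.

*Proof*

In the chain of theorem A, put $\kappa_j:=c_j/\|h_j\|$. Then
$$\kappa_j^2=1-\Big(\frac{N_0+j}{N_0+j+1}\Big)^{2\alpha}.$$
So $\kappa_j$ decreases strictly, $\kappa_j\asymp(j+1)^{-1/2}$, and $c_j\asymp(j+1)^{-1/2-\alpha}$. We keep $h_0,\dots,h_q$, where $q:=\lfloor k/\log^2k\rfloor$, and continue them to zero as follows.

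Choose $\nu_1>\dots>\nu_p>0$ with
$$\sum_i\nu_i^2=1,\qquad \kappa_q<\nu_i<\kappa_{q-1}\quad(i<p).$$
For this, take a strictly decreasing sequence in $(\kappa_q,\kappa_{q-1})$, stop when the sum of squares reaches one, and reduce the last term if necessary. Then $2\le p\le Cq$.

Let $H_1:=\operatorname{span}\{d',d'',h_0,\dots,h_q\}$. In the span of $h_q$ and $p-1$ new dimensions orthogonal to $H_1$, choose an orthonormal basis $u_1,\dots,u_p$ with $h_q=\|h_q\|\sum_i\nu_iu_i$. Put $J:=q+p$ and redefine
$$h_{q+l}:=\|h_q\|\sum_{i>l}\nu_iu_i,\qquad 0\le l\le p.$$
The new directions are the $u_i$, with the strictly decreasing coefficients $\nu_i\|h_q\|$. For $j<q$,
$$|\langle h_j,u_i\rangle|\le\nu_i\|h_j\|<c_j .$$
If $g$ is $d'$, $d''$ or one of the first $q$ directions, then for $l<p$,
$$|\langle h_{q+l},g\rangle|\le\Big(\sum_{i>l}\nu_i^2\Big)\kappa_q\|h_q\|<\nu_{l+1}\|h_q\|.$$
Here we used $\kappa_q<\nu_{l+1}$ when $l+1<p$, and $\nu_p\kappa_q<1$ when $l+1=p$. Hence we have a greedy chain for which $d',d''$ are idle. It satisfies (a) and (c), and $c_j\ge\kappa_q\|h_j\|$ for all $j<J$.

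For large $n$ we have $J+2\le k-1$, so the configuration embeds isometrically in $\operatorname{span}\{e_1,\dots,e_{k-1}\}$. Apply a uniformly random orthogonal transformation of this space. A coordinate of a random unit vector of $\mathbb R^{k-1}$ exceeds $t$ in absolute value with probability at most $2e^{-(k-1)t^2/2}$. Taking $t=\kappa_q/3$, we see that (b) fails with probability at most $2k^2e^{-c\log^2k}<1$. $\square$

**Theorem 5.2**

Let $\alpha>\alpha_*$ be sufficiently close to $\alpha_*$. For all large $n$ there are a finite dictionary $\mathcal D$ in $\mathbb R^n$, an element $f\in\mathcal A_1(\mathcal D,1)$ which is a linear combination of two elements of $\mathcal D$, and an integer $m_1$, such that the first $m_1$ steps of the algorithm have no ties and
$$\|f_{m_1}\|\ge c(\alpha)\,\frac{3^n}n\Big(\frac{\log n}{(\log\log n)^2}\Big)^{1/2-\alpha}m_1^{-1/2}.$$

*Proof*

We join the chains of lemmas 5.1 and 4.3, keeping $n$ fixed and letting $N\to\infty$. Put
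$$\theta:=\frac S{10\sqrt N},\qquad \omega_j:=\frac{c_0+\dots+c_{j-1}}S\quad(0\le j<J),$$
so that $\omega_0=0$ and $\omega_{J-1}=1$. Define
$$f_j:=\chi_jh_j+\omega_j\theta\varphi_0\quad(0\le j<J),\qquad f_{J+i}:=\theta\varphi_i\quad(0\le i\le m),$$
where $\chi_{J-1}:=1$ and, for $j=J-2,\dots,0$,
$$\chi_j:=\chi_{j+1}+\frac{\omega_{j+1}(\omega_{j+1}-\omega_j)\theta^2\|\varphi_0\|^2}{\chi_{j+1}\|h_{j+1}\|^2}.$$
The vector $\varphi_0$ is orthogonal to all $h_j$, and $\langle h_j,h_{j+1}\rangle=\|h_{j+1}\|^2$. Therefore $\langle f_{j+1},f_j-f_{j+1}\rangle=0$ for every $j$. At the junction this holds because $f_{J-1}-f_J=h_{J-1}$. As $N\to\infty$, we have $\theta\to0$ and $f_j\to h_j$ for $j\le J$.

We check that for large $N$ the sequence $(f_j)$ is a greedy chain for which $d',d''$ are idle.

*The first $J$ steps.* The inequalities involving $d',d''$ and the first $J$ directions are finite in number and strict in the limit. They therefore hold for large $N$. For the remaining directions, lemma 4.3(c) and lemma 5.1(b) give, uniformly in $i$,
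$$|\langle f_j,\tilde g_i\rangle|\le\tfrac23c_j+o(1),$$
whereas $\|f_j-f_{j+1}\|\to c_j$.

*The last $m$ steps.* The inequalities involving the $\tilde g_i$ hold by lemma 4.3. Let $g$ be $d'$, $d''$ or one of the first $J$ directions. Then $g=g'+a\varphi_0$, where
$$g'\in\mathbb R^k,\qquad \|g'\|\le1,\qquad |a|\le(1+o(1))\frac\theta S=\frac{1+o(1)}{10\sqrt N}.$$
By lemma 4.3(b), uniformly in $i<m$,
$$|\langle\varphi_i,g\rangle|\le\big(\tfrac34+\tfrac15+o(1)\big)\tilde c_i<\tilde c_i .$$

Let $\mathcal D$ consist of all the directions, the vectors $d',d''$, and their negatives. The algorithm started at $f_0$ follows the chain. With $m_1:=J+m$, lemma 4.3(d) gives
$$\sqrt{m_1}\,\|f_{m_1}\|\ge\theta\sqrt m\,\|\varphi_m\|\ge SQ^L/90 .$$
By lemma 5.1(a), $f_0=\chi_0h_0$ lies in the span of $d',d''$ and belongs to $\mathcal A_1(\mathcal D,C(\alpha))$. We divide the chain by $C(\alpha)$ and apply (4.1), lemma 5.1(c), and $k\asymp\log n$. $\square$

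*Proof of theorem 1.1*

The first assertion is theorem 2.2. Theorem 3.4 bounds $B(n)$ from above for each $\alpha<\alpha_*$. Theorem 5.2 bounds $E(n)$ from below for each $\alpha>\alpha_*$ close to $\alpha_*$. Since $E(n)\le B(n)$, letting $\alpha\to\alpha_*$ in both gives (1.3). $\square$

**Remark**

The term $o(1)$ in (1.3) comes from the two results quoted from [4] and [11] and from the random rotation in lemma 5.1. We have not determined whether $E(n)$ is equivalent to $3^nn^{-1}(\log n)^\beta$ up to absolute constants.
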